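\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
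\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline\lambda}
\newcommand{\hi}{\overline\lambda}

\begin{document}
\begin{center}
{\Large \textbf{On the Number of Gaussian Components in Light Schr\"odinger Bridges and Entropic Optimal Transport Filters}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the entropic optimal transport filter of Zhao and Jasra
\cite{zhao2026}, which moves particles with a kernel generated by a
Gaussian-mixture Schr\"odinger potential. Its regularization $\eps$ vanishes
with the time step, while the number $k$ of components is kept fixed. We ask how
large $k$ must be for the transported particles to have the correct law. For
every source and target with a regular Brenier potential, and every sufficiently
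small tolerance in total variation, we show that the answer is
$k\asymp\eps^{-m/2}$. The integer $m\in\{0,\ldots,d\}$ is determined by the
quadratics that touch the Brenier potential from below. It is generically $d$,
and it can vanish only if the transport map is affine. Below the threshold, an
output law that converges weakly to the target misses a fixed fraction of the
target mass, and the bounded-Lipschitz error is at least of order $k^{-1/m}$.
When $m=d$, under uniform convexity and moment conditions, the best
Kullback--Leibler error of the plan has exact order $k^{-2/d}/\eps$ below the
threshold and tends to zero above it. In particular, the filter with bounded
mixture size is inconsistent under level refinement unless its Bayes updates are
affine transports.
\end{abstract}

\section{Introduction}\label{sec:intro}

Transport-based particle filters replace resampling by a move from the predictor
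to the filter \cite{reich2013,corenflos2021}. The entropic optimal transport
filter (EOTF) of Zhao and Jasra \cite{zhao2026} makes this move cheap by means of
the light Schr\"odinger bridge \cite{korotin2024}. The potential of the entropic
optimal transport (EOT) problem is taken to be a mixture of $k$ Gaussians, so that
the transport kernel is explicit. For the sake of multilevel variance reduction,
the regularization is tied to the discretization step through
$\eps_l=\eps_0h_l^\kappa$, and the implementation uses three diagonal components
at every level. A related scheme for inverse problems also combines a fixed
mixture size with a decreasing regularization \cite{beh2026}. The complexity
theorem of \cite{zhao2026} is conditional on the particles having the right laws
and on small learning errors, and rates for Gaussian-mixture potentials are left
open there.

In this article we ask how $k$ has to depend on $\eps$. One could hope that it
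need not depend on $\eps$ at all. A filter uses only the law of the transported
particle, and the target law is a fixed smooth density. The available
approximation theory does not decide the matter, since it gives upper bounds at
fixed $\eps$. Korotin, Gushchin and Burnaev \cite[Theorem~3.4]{korotin2024} prove
universal approximation for compactly supported marginals, without a rate. For
Gaussian-mixture marginals, Huang \cite[Theorem~2]{huang2026} bounds the
Kullback--Leibler (KL) error by $Ck^{-1/d}(\log k)^2$, with a constant that depends
on $\eps$. Rates for neural-network potentials with a fixed reference process are
given in \cite{puchkin2025}. We know of no lower bound on $k$. The nearest result
of that kind belongs to max-plus approximation, where Gaubert, McEneaney and Qu
\cite{gaubert2011} establish a curse of dimensionality for approximating a
function by a maximum of quadratics with one prescribed Hessian. In our problem
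the Hessians are free, the maximum is smoothed, and the error is measured on the
generated law.

We obtain three results. First, we attach to each regular pair of marginals an
integer $m$, its \emph{contact rank}, and prove in Theorem~\ref{thm:main} that the
number of components needed for a small total variation error is of order
$\eps^{-m/2}$, with no logarithmic gap. The lower bound holds for every choice of
weights, means and covariances, and hence for every training method. Second, we
describe how smaller mixtures fail. If the output converges weakly to the target,
it develops holes, and Theorem~\ref{thm:holes} bounds their target mass from below
by an explicit constant. This constant is exact in dimension one. Third, in the
generic case $m=d$, Theorem~\ref{thm:kl} identifies the order of the smallest
training loss. The examples show that the effect is present in simple models.
With diagonal covariances, one scalar linear-Gaussian observation can already
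require order $\eps^{-(d-1)/2}$ components.

The mechanism is as follows. The logarithm of the normalizer is a smoothed maximum
of $k$ quadratics, and it has to approach the Brenier potential. Each quadratic
must then lie below that potential everywhere, which forces it to be too flat in
$m$ directions. In those directions the kernel compresses the mass that it
carries and leaves gaps between neighbouring components. The noise fills the gaps
only when the components are at distance of order $\sqrt\eps$. To locate the gaps
we use the contact-set argument of Alexandrov, Bakelman and Pucci
\cite[Section~9.1]{gilbarg2001}.

Section~\ref{sec:setup} describes the model and defines the contact rank.
Section~\ref{sec:method} constructs mixtures of optimal size, and
Section~\ref{sec:theory} contains the main theorems. In
Section~\ref{sec:examples} we compute the contact rank in examples and return to
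the filter. The longer proofs are in Appendix~\ref{app:proofs}.

\section{Problem setup and preliminaries}\label{sec:setup}

\subsection{The filtering update}

Let $M^\infty$ be the transition kernel of a diffusion in $\R^d$ between two
observation times, and let $M^l$ be its discretization with step $h_l=2^{-l}$.
Given an initial law $\mu_0$ and likelihoods $G_p$, the predictors and filters are
\[
 \eta_0^l=\mu_0,\qquad \rho_p^l=\eta_{p-1}^lM^l,\qquad
 \eta_p^l(\dd x)=\frac{G_p(x)\rho_p^l(\dd x)}{\rho_p^l(G_p)},
 \qquad 0\leq l\leq\infty .
\]
The EOTF replaces the last step by a Markov kernel that is meant to carry
$\rho_p^l$ to $\eta_p^l$. Until Section~\ref{sec:filter} we study one such step,
from a source $\mu$ to a target $\nu$.

\subsection{Gaussian-mixture potentials}

When $\mu$ and $\nu$ have second moments, the EOT plan $\pi^\eps$ is the coupling
of $\mu$ and $\nu$ that minimizes
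$\frac12\int|x-y|^2\dd\pi+\eps\KL(\pi\Vert\mu\otimes\nu)$. A potential $v$
generates the kernel
\begin{equation}\label{eq:kernel}
 K_v^\eps(x,\dd y)=e^{\{\langle x,y\rangle-u(x)\}/\eps}v(y)\,\dd y,
 \qquad
 u(x)=\eps\log\int e^{\langle x,y\rangle/\eps}v(y)\,\dd y .
\end{equation}
Fix a cone $\cC$ of covariances. It consists of all positive semidefinite
matrices, of the diagonal ones, or of the scalar ones. Let $\cV_k$ be the set of
potentials $v=\sum_ia_i\,\cN(\cdot\,;b_i,\eps S_i)$ with at most $k$ terms, where
$a_i>0$, $b_i\in\R^d$, and $S_i\in\cC$ is positive definite. No bounds are placed
on these parameters. Write $S[x]=\langle x,Sx\rangle$ and
\[
 q_i(x)=\eps\log a_i+\langle b_i,x\rangle+\tfrac12S_i[x].
\]
We call the quadratics $q_i$ the \emph{components} of $v$. Gaussian integration
gives, as in \cite{korotin2024},
\begin{equation}\label{eq:mixture}
 u=\eps\log\sum_ie^{q_i/\eps},\qquad
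 K_v^\eps(x,\cdot)=\sum_iw_i(x)\,\cN(\nabla q_i(x),\eps S_i),\qquad
 w_i=e^{(q_i-u)/\eps}.
\end{equation}
In particular $q_i\leq u$ on $\R^d$. We realize the transport by drawing
$X\sim\mu$, then an index $J$ with probabilities $w_i(X)$, and then
$Y\sim\cN(\nabla q_J(X),\eps S_J)$. The \emph{output law} is the law
$\mu K_v^\eps$ of $Y$. By \eqref{eq:kernel}, $u$ is convex and
\begin{equation}\label{eq:moments}
 \mathbb E[Y\mid X]=\nabla u(X),\qquad
 \operatorname{Cov}(Y\mid X)=\eps\nabla^2u(X).
\end{equation}

\subsection{The contact rank}

Suppose that $\mu$ lives on an open convex set $\Omega$ and that $\nu=T_\#\mu$,
where $T=\nabla\Phi$ and $H=\nabla^2\Phi$ is continuous and positive definite. This
is part of hypothesis (A1) below. For $x\in\Omega$ set
\[
 \cA(x)=\bigl\{S\in\cC:\ \Phi(z)\geq\Phi(x)+\langle T(x),z-x\rangle
 +\tfrac12S[z-x]\ \text{ for all }z\in\Omega\bigr\}.
\]
This set contains $0$, its elements satisfy $S\preceq H(x)$, and
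$x\mapsto\cA(x)$ has a closed graph. The \emph{contact rank} of $(\mu,\nu)$ is
\begin{equation}\label{eq:rank}
 m=\max_{x\in\Omega}\ \min_{S\in\cA(x)}\ \rank\{H(x)-S\}.
\end{equation}
We also need a quantitative version. With $\lambda_1\geq\cdots\geq\lambda_d$
denoting eigenvalues, put $\gamma_d=0$ and
\[
 \gamma_j(x)=\min_{S\in\cA(x)}
 \lambda_{j+1}\bigl(I-H(x)^{-1/2}SH(x)^{-1/2}\bigr)\in[0,1],\qquad 0\leq j<d,
\]
and define
\[
 \tau_j^-=\int\gamma_j^d\,\dd\mu,\qquad
 \tau_j^+=\int\bigl\{1-(1-\gamma_j)^{d-j}\bigr\}\,\dd\mu .
\]
The closed graph makes $\gamma_j$ lower semicontinuous. The set $\{\gamma_j>0\}$ is
therefore open, and it is nonempty exactly when $j<m$. Since $\mu$ will have a
positive density on $\Omega$,
\begin{equation}\label{eq:tau}
 \tau_j^->0\quad\text{for }j<m,\qquad\qquad \tau_m^+=0 .
\end{equation}

\subsection{Notation and conventions}

We identify an absolutely continuous measure with its density. The symbol
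$|\cdot|$ stands for the Euclidean norm and for Lebesgue measure, and $D^t$ is the
closed $t$-neighbourhood of a set $D$. We use
\[
 \|P-P'\|_{\TV}=\sup_A|P(A)-P'(A)|,\qquad
 \dBL(P,P')=\sup_{\|\varphi\|_\infty\leq1,\ \mathrm{Lip}(\varphi)\leq1}
 |P(\varphi)-P'(\varphi)|.
\]
The second distance metrizes weak convergence. Constants $c,C>0$ may depend on
$\mu$, $\nu$ and $\cC$, but not on $k$ or $\eps$.

Throughout, $\eps_n\to0$. For potentials $v_n\in\cV_{k_n}$ we write
$K_n=K_{v_n}^{\eps_n}$ and $\nu_n=\mu K_n$, and $u_n$ is the function in
\eqref{eq:kernel}. The sequence is \emph{weakly consistent} if $\nu_n\to\nu$ weakly.
Multiplying $v_n$ by a constant does not change $K_n$, so we always take $u_n=\Phi$
at one fixed point of $\Omega$.

\section{Method}\label{sec:method}

We construct, for each $j\in\{0,\ldots,d\}$, a potential with order $\eps^{-j/2}$
components. At each point of a coarse net we take a quadratic that touches $\Phi$
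from below. In the $j$ directions where it lacks the most curvature, we replace it
by a lattice of quadratics with spacing below $\sqrt\eps$. The spread of the
lattice restores the missing curvature. Algorithm~\ref{alg:tangent} gives the
details. It uses $\Phi$ and serves as an existence proof, not as a training method.

\begin{algorithm}[ht]
\caption{Tangent mixture of rank $j$}\label{alg:tangent}
\begin{algorithmic}[1]
\Require Rank $j$, slack $\theta\in(0,1)$, mesh $r>0$, spacing $\sigma\in(0,1]$,
regularization $\eps$
\State By Lusin's theorem, choose a compact $Q'\subset\Omega$ with
$\mu(Q')\geq1-\theta$ on which $\gamma_j$ is continuous. Let $Q$ be its convex hull
\State Choose $\lo,\hi,r_0>0$ with $\lo I\preceq H\preceq\hi I$ on $Q$ and
$\|H(x)-H(x')\|\leq\theta\lo/4$ for $x,x'\in Q$, $|x-x'|\leq r_0$. Set
$\bar z=\theta\lo r_0/(8\hi^{1/2})$
\State Choose a finite $r$-net $\{x_a\}\subset Q'$ of $Q'$ and write $H_a=H(x_a)$
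\For{each $a$}
 \State Take $S\in\cA(x_a)$ attaining $\gamma_j(x_a)$, or $S=0$ if $j=d$
 \State Diagonalize $I-H_a^{-1/2}SH_a^{-1/2}=\sum_is_ie_ie_i^\top$ with
 $s_1\geq\cdots\geq s_d$
 \State Let $L_a\in\R^{d\times j}$ have columns
 $\{(1-\theta)s_i\}^{1/2}H_a^{1/2}e_i$, $i\leq j$
 \State Set $S_a=(1-\theta)S+\frac12\theta\lo I$ and $M_a=S_a+L_aL_a^\top$
\EndFor
\Ensure The potential with components \eqref{eq:tangent}, over all $a$ and all
$z\in\sigma\sqrt\eps\,\Z^j$ with $|z|\leq\bar z$
\end{algorithmic}
\end{algorithm}

The components are
\begin{equation}\label{eq:tangent}
 q_{a,z}(x)=\Phi(x_a)+\langle T(x_a)+L_az,\,x-x_a\rangle
 +\tfrac12S_a[x-x_a]-\tfrac12|z|^2 .
\end{equation}
Each $S_a$ is positive definite and lies in $\cC$, and $\|L_a\|^2\leq\hi$. Since
\[
 M_a=(1-\theta)H_a^{1/2}\Bigl(I-\sum_{i>j}s_ie_ie_i^\top\Bigr)H_a^{1/2}
 +\tfrac12\theta\lo I,
\]
we have
\begin{equation}\label{eq:Ma}
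 M_a\preceq H_a-\tfrac12\theta\lo I,\qquad
 \det M_a\geq(1-\theta)^d\{1-\gamma_j(x_a)\}^{d-j}\det H_a .
\end{equation}

\section{Theory}\label{sec:theory}

After stating the hypotheses, we show in Section~\ref{sec:consistent} that weak
consistency restricts the covariances a potential can use.
Section~\ref{sec:holes} turns this restriction into holes in the output law and
compares the result with the tangent mixture. Section~\ref{sec:kl} treats the
training loss, and Section~\ref{sec:complexity} gives the main theorem.

\subsection{Standing hypotheses}

\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=3.2em,itemsep=0.35em]
\item \textbf{Regular transport.} The density $\mu$ is continuous and positive on
an open convex set $\Omega\subset\R^d$ and vanishes elsewhere. Moreover
$\nu=T_\#\mu$, where $T=\nabla\Phi$, $\Phi\in C^2(\Omega)$, and $H=\nabla^2\Phi$ is
positive definite at every point.
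\item \textbf{Uniform bounds.} We have $\Omega=\R^d$ and
$\lo I\preceq H\preceq\hi I$ for some $\lo,\hi>0$. The density $\nu$ is bounded and
has a finite moment of some order greater than two.
\end{enumerate}

Under (A1), $T$ is a $C^1$ diffeomorphism onto an open set and
$\nu(T(x))\det H(x)=\mu(x)$. Hypothesis (A1) holds whenever $\mu$ and $\nu$ are
positive and locally H\"older continuous densities on $\R^d$ \cite{cordero2019}.
It thus covers a smooth positive predictor together with a bounded, positive,
Lipschitz likelihood. Hypothesis (A2) is used only for Theorem~\ref{thm:kl}.

\subsection{Weakly consistent potentials}\label{sec:consistent}

\begin{lemma}\label{lem:limit}
Under \textup{(A1)}, let $(v_n)$ be weakly consistent. Then $u_n\to\Phi$ and
$\nabla u_n\to T$ locally uniformly on $\Omega$, and $Y-T(X)\to0$ in probability.
For each compact $U\subset\Omega$ there is $C$ such that, for all $n$ and $t>0$,
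\begin{equation}\label{eq:cheb}
 \PP\bigl(X\in U,\ \max\{|Y-\nabla u_n(X)|,\,|\nabla q_J(X)-\nabla u_n(X)|\}>t\bigr)
 \leq C\eps_n/t^2 .
\end{equation}
\end{lemma}

The proof, given in Appendix~\ref{app:proofs}, combines compactness of convex
functions with the uniqueness of monotone transport maps. The next lemma says that
only covariances close to $\cA(x)$ receive weight at $x$.

\begin{lemma}\label{lem:active}
Under \textup{(A1)}, suppose that $u_n\to\Phi$ locally uniformly. Let
$U\subset\Omega$ be compact, and let $\cS$ be an open set of symmetric matrices
containing $\cA(x)$ for all $x\in U$. There is $\omega>0$ such that, for large $n$,
\[
 \sum_{i:\,S_i\notin\cS}w_i(x)\leq k_ne^{-\omega/\eps_n},\qquad x\in U .
\]
\end{lemma}

\begin{proof}
It suffices to find $\omega$ with $u_n-q_i\geq\omega$ on $U$ whenever
$S_i\notin\cS$ and $n$ is large. If there is none, then along a subsequence there
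are points $x_n\to x\in U$ and components $q^n$ of $v_n$, with Hessians outside
$\cS$, such that $q^n(x_n)\to\Phi(x)$. The convex quadratics $q^n\leq u_n$ are
bounded above on a ball around $x$ and bounded below at $x_n$, so their
coefficients are bounded. A limit point $q$ satisfies $q\leq\Phi$ on $\Omega$ with
equality at $x$. Its Hessian thus belongs to $\cA(x)\subset\cS$, which is
impossible because $\cS$ is open.
\end{proof}

We now localize. Fix $j<d$, a point $x_0$ with $\gamma_j(x_0)>0$, and
$0<\gamma<\gamma_j(x_0)$. Put
\[
 B=(1-\gamma)H(x_0)\succ0 .
\]
For $S\in\cA(x_0)$, the matrix $B-S$ is congruent to
$I-H(x_0)^{-1/2}SH(x_0)^{-1/2}-\gamma I$, so it has at least $j+1$ positive
eigenvalues. The map $\cA$ is locally bounded and has a closed graph. Hence there
are $\beta>0$ and a bounded open set $\cS$ such that, for all sufficiently small
closed balls $U$ centred at $x_0$,
\begin{equation}\label{eq:local}
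 \cA(x)\subset\cS\ \text{ and }\ H(x)-B\succeq\beta I\quad(x\in U),
 \qquad \lambda_{j+1}(B-S)\geq\beta\quad(S\in\cS).
\end{equation}

\begin{lemma}\label{lem:slice}
Assume \textup{(A1)} and \eqref{eq:local}. Let $\Gamma\subset U$ be compact, and
let $F:\Gamma\to\R^d$ be continuous with
\begin{equation}\label{eq:monotone}
 \langle F(z)-F(z'),z-z'\rangle\geq B[z-z'],\qquad z,z'\in\Gamma .
\end{equation}
For any quadratic $q$ with Hessian $S\in\cS$ and any $t>0$, the set
\[
 N=\{x\in U:\ |x-z|\leq t\text{ and }|\nabla q(x)-F(z)|\leq t
 \text{ for some }z\in\Gamma\}
\]
satisfies $\mu(N)\leq Ct^{j+1}$, with $C$ independent of $\Gamma$, $F$, $q$ and $t$.
\end{lemma}

\begin{proof}
Choose a subspace $E$ of dimension $j+1$ on which $(B-S)[h]\geq\beta|h|^2$. Let
$x,x'\in N$ with $h=x-x'\in E$, and let $z,z'$ be associated points of $\Gamma$.
Then $z-z'=h+e$ and $F(z)-F(z')=Sh+e'$, with $|e|,|e'|\leq2t$. By
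\eqref{eq:monotone}, $B[h+e]\leq\langle Sh+e',h+e\rangle$. As $\cS$ is bounded, this
gives
\[
 \beta|h|^2\leq(B-S)[h]\leq Ct|h|+Ct^2 ,
\]
and so $|h|\leq Ct$. Every slice of the compact set $N$ parallel to $E$ therefore
has diameter at most $Ct$. The claim follows from Fubini's theorem, since $U$ is
bounded and $\mu$ is bounded on $U$.
\end{proof}

\subsection{Missed mass}\label{sec:holes}

\begin{theorem}[Holes in the output law]\label{thm:holes}
Under \textup{(A1)}, let $0\leq j<d$ and let $v_n\in\cV_{k_n}$ be weakly
consistent. Suppose that $t_n>0$ satisfies
\[
 \eps_n/t_n^2\to0,\qquad k_nt_n^{j+1}\to0 .
\]
Then there are compact sets $D_n$ such that
\[
 \liminf_n\nu(D_n)\geq\tau_j^-,\qquad \nu_n(D_n^{t_n})\to0 .
\]
\end{theorem}

\begin{proof}
Note that $t_n\to0$ and that $k_n\leq\eps_n^{-d/2}$ for large $n$.

\emph{Step 1: a set of large target mass.} Take $x_0$, $\gamma$, $B$, $\cS$ and $U$
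as in \eqref{eq:local}, and let $V$ be a smaller closed ball concentric with $U$.
Set
\[
 f=\Phi-\tfrac12B[\cdot],\qquad f_n=u_n-\tfrac12B[\cdot].
\]
Let $\Gamma_n$ be the compact set of points that minimize
$f_n-\langle\xi,\cdot\rangle$ over $U$ for some $\xi\in\nabla f(V)$. If $z$ is such
a minimizer for $\xi=\nabla f(x)$, $x\in V$, then strong convexity of $f$ on $U$
gives
\[
 \tfrac12\beta|z-x|^2\leq2\sup_U|f_n-f|\to0 .
\]
Hence $\Gamma_n\subset V^{o(1)}$, and for large $n$ all the minimizers are interior
to $U$. It follows that $\nabla f_n(\Gamma_n)=\nabla f(V)$, that
$\nabla^2f_n\succeq0$ on $\Gamma_n$, and that
\begin{equation}\label{eq:contact}
 u_n(x)\geq u_n(z)+\langle\nabla u_n(z),x-z\rangle+\tfrac12B[x-z],
 \qquad z\in\Gamma_n,\ x\in U .
\end{equation}
Adding two instances of \eqref{eq:contact} shows that $\nabla u_n$ satisfies
\eqref{eq:monotone} on $\Gamma_n$. In particular it is injective there. Put
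$D_n=\nabla u_n(\Gamma_n)$. The area formula gives
\[
 |D_n|=\int_{\Gamma_n}\det\nabla^2u_n\geq\int_{\Gamma_n}\det\nabla^2f_n
 \geq|\nabla f(V)|=\int_V\det(H-B).
\]
By Lemma~\ref{lem:limit}, $D_n\subset T(V)^{o(1)}$. As $T(V)$ is a compact subset of
the interior of $T(U)$, we have $D_n\subset T(U)$ for large $n$. Moreover
\[
 \nu(T(x_0))\det\{H(x_0)-B\}=\gamma^d\mu(x_0).
\]
Let $\theta>0$. By continuity, for every sufficiently small $U$, and for $V$ close
enough to $U$,
\begin{equation}\label{eq:holemass}
 \nu(D_n)\geq(\gamma^d-\theta)\,\mu(U)\qquad\text{for large }n .
\end{equation}

\emph{Step 2: the output avoids this set.} We have
$D_n^{t_n}\subset T(V)^{o(1)}$, the map $T$ is injective, and $Y-T(X)\to0$ in
probability. Thus $\PP(Y\in D_n^{t_n},\,X\notin U)\to0$. By
Lemmas~\ref{lem:limit} and~\ref{lem:active}, outside an event of probability at
most $C\eps_n/t_n^2+k_ne^{-\omega/\eps_n}\to0$, the condition $X\in U$ implies
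\[
 |Y-\nabla u_n(X)|\leq t_n,\qquad|\nabla q_J(X)-\nabla u_n(X)|\leq t_n,
 \qquad S_J\in\cS .
\]
Suppose in addition that $|Y-\nabla u_n(z)|\leq t_n$ for some $z\in\Gamma_n$. By
\eqref{eq:contact} and convexity,
\[
\begin{aligned}
 \tfrac12B[X-z]&\leq u_n(X)-u_n(z)-\langle\nabla u_n(z),X-z\rangle\\
 &\leq\langle\nabla u_n(X)-\nabla u_n(z),X-z\rangle\leq2t_n|X-z| .
\end{aligned}
\]
Therefore $|X-z|\leq Ct_n$, and also $|\nabla q_J(X)-\nabla u_n(z)|\leq3t_n$. Apply
Lemma~\ref{lem:slice} with $\Gamma=\Gamma_n$ and $F=\nabla u_n$ to each component
whose Hessian lies in $\cS$. Summing over these components gives
\[
 \nu_n(D_n^{t_n})\leq Ck_nt_n^{j+1}+o(1)\to0 .
\]

\emph{Step 3: covering.} Let $x_0\in\{\gamma_j>0\}$ be a Lebesgue point of
$\gamma_j^d$, and choose $\gamma$ close to $\gamma_j(x_0)$. For all sufficiently
small $U$, the right side of \eqref{eq:holemass} is then at least
$\int_U\gamma_j^d\,\dd\mu-2\theta\mu(U)$. By Vitali's covering theorem, finitely
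many disjoint balls of this kind cover $\{\gamma_j>0\}$ up to $\mu$-measure
$\theta$. The corresponding sets $D_n$ lie in the disjoint sets $T(U)$. For large
$n$ their union has $\nu$-measure at least $\tau_j^--3\theta$, and by Step~2 its
$t_n$-neighbourhood has vanishing $\nu_n$-measure. A diagonal argument in $\theta$
completes the proof.
\end{proof}

Algorithm~\ref{alg:tangent} gives a bound in the other direction.

\begin{proposition}[Tangent mixtures]\label{prop:upper}
Under \textup{(A1)}, let $0\leq j\leq d$ and $k_n\eps_n^{j/2}\to\infty$. There is a
weakly consistent sequence $v_n\in\cV_{k_n}$ with
$\limsup_n\|\nu_n-\nu\|_{\TV}\leq\tau_j^+$.
\end{proposition}

The proof identifies the limit of the output as a piecewise affine image of $\mu$
and then uses \eqref{eq:Ma}; see Appendix~\ref{app:proofs}. Taking
$\sqrt{\eps_n}\ll t_n\ll k_n^{-1/(j+1)}$ in Theorem~\ref{thm:holes}, we obtain
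bounds for each range of mixture sizes.

\begin{corollary}\label{cor:stairs}
Under \textup{(A1)}, let $0\leq j<d$ and
$\eps_n^{-j/2}\ll k_n\ll\eps_n^{-(j+1)/2}$. Every weakly consistent sequence
$v_n\in\cV_{k_n}$ has $\liminf_n\|\nu_n-\nu\|_{\TV}\geq\tau_j^-$, and some such
sequence has $\limsup_n\|\nu_n-\nu\|_{\TV}\leq\tau_j^+$. For $d=1$ the two
constants coincide and equal
\[
 \int\Bigl\{1-\frac{\max\cA(x)}{\Phi''(x)}\Bigr\}\,\mu(\dd x).
\]
\end{corollary}

\subsection{The training loss}\label{sec:kl}

Up to an additive constant, the population objective of the light Schr\"odinger
bridge is the KL divergence between the exact plan and the law
$\mu\otimes K_v^\eps$ of $(X,Y)$ \cite[Proposition~3.1]{korotin2024}. Its
approximation error is therefore
\[
 \cE(k,\eps)=\inf_{v\in\cV_k}\KL(\pi^\eps\Vert\mu\otimes K_v^\eps).
\]

\begin{theorem}[Error of the plan]\label{thm:kl}
Assume \textup{(A1)} and \textup{(A2)}.
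\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $k$ and all sufficiently small $\eps$,
$\cE(k,\eps)\leq C(1+k^{-2/d}/\eps)$. Moreover, $\cE(k_n,\eps_n)\to0$ if
$k_n\eps_n^{d/2}\to\infty$.
\item If $m\geq1$, there is $c>0$ such that $\cE(k,\eps)\geq ck^{-2/m}/\eps$
whenever $k\eps^{m/2}\leq c$.
\end{enumerate}
In particular, if $m=d$ and $c$ is small enough, then
$\cE(k,\eps)\asymp k^{-2/d}/\eps$ uniformly over $k\leq c\eps^{-d/2}$.
\end{theorem}

The upper bound places components on a quantizer of $\nu$, and the lower bound
combines Lemma~\ref{lem:slice} with a Gaussian tail estimate. Both are proved in
Appendix~\ref{app:proofs}.

\subsection{Component complexity}\label{sec:complexity}

For a tolerance $\delta>0$, let
\[
 k(\eps,\delta)=\min\Bigl\{k:\ \inf_{v\in\cV_k}\|\mu K_v^\eps-\nu\|_{\TV}
 \leq\delta\Bigr\}.
\]
The lower bound below allows both marginals to be perturbed, as they are in a
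discretized filter.

\begin{theorem}[Component complexity]\label{thm:main}
Under \textup{(A1)}, for every sufficiently small fixed $\delta>0$,
\[
 k(\eps,\delta)\asymp\eps^{-m/2}\qquad\text{as }\eps\to0 ,
\]
where the upper constant may depend on $\delta$. If $m\geq1$, there is moreover
$c>0$ with the following property. Let $k\eps^{m/2}\leq c$ and $v\in\cV_k$, and let
$\mu',\nu'$ be probability measures with $\|\mu'-\mu\|_{\TV}\leq c$ and
$\|\nu'-\nu\|_{\TV}\leq c$. Then
\begin{equation}\label{eq:main}
 \|\mu'K_v^\eps-\nu'\|_{\TV}\geq c,\qquad
 \dBL(\mu'K_v^\eps,\nu')\geq c\,k^{-1/m}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $m=0$, so that $H(x)\in\cA(x)$ for all $x$. Then $\Phi$
dominates each of its second-order Taylor polynomials. This property is preserved
locally by mollification, and for a smooth function it forces the cubic Taylor
term to vanish. Hence $H$ is a constant element of $\cC$. The single component
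$q_1=\Phi$ has output $\nu*\cN(0,\eps H)$, which tends to $\nu$ in total variation.

Now let $m\geq1$. If $k(\eps,\delta)\eps^{m/2}$ were unbounded as $\eps\to0$, we
could choose $k_n<k(\eps_n,\delta)$ with $k_n\eps_n^{m/2}\to\infty$. This
contradicts Proposition~\ref{prop:upper} with $j=m$, because $\tau_m^+=0$. The
lower bound on $k(\eps,\delta)$ for $\delta<c$ follows from \eqref{eq:main}, which
it remains to prove.

Suppose that \eqref{eq:main} fails for $c=1/n$, with data
$(k_n,\eps_n,v_n,\mu_n',\nu_n')$. Then $\eps_n\to0$. Markov kernels contract total
variation, so $\|\mu_n'K_n-\nu_n\|_{\TV}\leq1/n$. Whichever inequality fails,
$(v_n)$ is therefore weakly consistent. Put
\begin{equation}\label{eq:tn}
 t_n=k_n^{-1/m}n^{-1/(4m)},\qquad\text{so that}\qquad
 k_nt_n^m=n^{-1/4},\quad(\sqrt{\eps_n}/t_n)^m\leq n^{-3/4}.
\end{equation}
Theorem~\ref{thm:holes} applies with $j=m-1$, and $\tau=\tau_{m-1}^->0$ by
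\eqref{eq:tau}. For large $n$ it gives
\[
 \nu_n'(D_n)-\mu_n'K_n(D_n^{t_n})\geq\tau/2 .
\]
Hence $\|\mu_n'K_n-\nu_n'\|_{\TV}\geq\tau/2$. The test function
$\max\{t_n-\dist(\cdot,D_n),0\}$ shows that
$\dBL(\mu_n'K_n,\nu_n')\geq\tau t_n/2$, which exceeds $k_n^{-1/m}/n$ for large $n$.
Both inequalities in \eqref{eq:main} thus hold with $c=1/n$, a contradiction.
\end{proof}

\begin{remark}
When $m=d$, the rate $k^{-1/d}$ in \eqref{eq:main} is the usual rate for
approximating a density by $k$ point masses \cite{graf2000}. Below the threshold,
the freedom to choose covariances does not improve this order. Above it, under
\textup{(A2)}, Theorem~\ref{thm:kl} and Pinsker's inequality show that asymptotic
minimizers of the population loss have outputs converging in total variation.
\end{remark}

\section{Examples and application}\label{sec:examples}

\subsection{Values of the contact rank}

As seen in the proof of Theorem~\ref{thm:main}, $m=0$ forces $T$ to be affine with
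matrix in $\cC$, and the converse is clear. In dimension one, therefore, $m=1$ for
every non-affine map. In a linear-Gaussian model with independent coordinates, as
in \cite[Section~5.1]{zhao2026}, $m=0$ in every dimension. Such models cannot reveal
the effect studied here.

\paragraph{Bounded likelihoods.}
Let $\mu=\cN(0,I)$ and $\nu\propto G\mu$, where
$G(x)=\prod_{i\leq r}g_i(x_i)$. Suppose that each $g_i$ is continuous, nonconstant,
and bounded above and away from zero. Then (A1) and (A2) hold, and $m=r$ for both
full and diagonal covariances.

Indeed, $T$ acts coordinatewise, by increasing $C^1$ maps $T_i$. The standard normal
tail probabilities at $t$ and $T_i(t)$ are comparable. By Mills' ratio,
$T_i(t)-t\to0$ as $|t|\to\infty$ and $T_i'\asymp1$. Thus
$\Phi(x)=\frac12|x|^2+o(|x|^2)$, and every $S\in\cA(x)$ satisfies $S\preceq I$. For
$i\leq r$, the function $T_i(t)-t$ vanishes at infinity but not identically, so
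$T_i'>1$ somewhere. At a point where this holds for all $i\leq r$, the matrix
$H-S\succeq H-I\succeq0$ has rank at least $r$. Conversely,
$S=\operatorname{diag}(0_r,I_{d-r})$ belongs to every $\cA(x)$ and gives rank $r$.
All the values $0,\ldots,d$ therefore occur.

\paragraph{One linear observation and diagonal covariances.}
Let $\mu=\cN(0,I)$, and observe $\langle e,X\rangle$ in Gaussian noise, where $e$
is a unit vector with positive entries. Then $H=I-s\,ee^\top$ for some
$s\in(0,1)$. With full covariances $m=0$, whereas with diagonal covariances
$m=d-1$. For diagonal $S\in\cA(x)$, the positive semidefinite matrix $H-S$ has
negative off-diagonal entries. By the Perron--Frobenius theorem its least
eigenvalue is simple, so its rank is at least $d-1$. The choice $S=(1-s)I$ attains
this value. For Gaussian marginals and diagonal covariances, \eqref{eq:rank} is the
Frisch minimum-rank problem of factor analysis, and this argument is the classical
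one for Reiers{\o}l's theorem; see \cite{ning2015}.

\paragraph{Bounded targets.}
Assume (A1) with $\Omega=\R^d$, and let $\nu$ have bounded support. Then $\Phi$ is
Lipschitz, so $\cA(x)=\{0\}$ and $\gamma_{d-1}\equiv1$. By Theorem~\ref{thm:holes},
every weakly consistent sequence with $k_n=o(\eps_n^{-d/2})$ satisfies
$\|\nu_n-\nu\|_{\TV}\to1$. Its output is asymptotically singular to the target.

\paragraph{The generic case.}
Fix $\mu$. Among the potentials $\Phi$ in (A1), those with $m=d$ form an open and
dense set for local $C^2$ convergence. Openness holds because $\gamma_{d-1}(x)$ is
lower semicontinuous in $\Phi$, again by closedness of the inequalities defining
$\cA(x)$. For density, take a smooth $\chi$, compactly supported in the open unit
ball and equal to $\frac12|x|^2$ near $0$. Add $\theta r^2\chi((x-x_0)/r)$ to
$\Phi$, with $\theta$ small. The new Hessian at $x_0$ is $H(x_0)+\theta I$. Testing
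the defining inequality on the sphere $|z-x_0|=r$ shows that each $S$ admissible at
$x_0$ for the new potential satisfies $S\preceq H(x_0)+o(1)I$ as $r\to0$. For small
$r$ the difference of the two matrices has full rank.

\subsection{Consequences for the filter}\label{sec:filter}

Consider the EOTF of \cite[Algorithm~3]{zhao2026} with particle clouds replaced by
their laws:
\[
 \widehat\eta_0^l=\mu_0,\qquad
 \widehat\rho_p^l=\widehat\eta_{p-1}^lM^l,\qquad
 \widehat\eta_p^l=\widehat\rho_p^lK_{v_p^l}^{\eps_l},\qquad
 \eps_l=\eps_0h_l^\kappa,\quad\kappa>0 .
\]
The potentials $v_p^l\in\cV_{k_l}$ are arbitrary. We assume that
\begin{equation}\label{eq:euler}
 \|M^l(x_l,\cdot)-M^\infty(x,\cdot)\|_{\TV}\to0\qquad\text{whenever }x_l\to x .
\end{equation}
For the Euler scheme this is immediate for a nondegenerate Ornstein--Uhlenbeck
signal. For a uniformly elliptic diffusion whose coefficients are bounded together
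with all their derivatives, it follows from the convergence of the transition
densities \cite{guyon2006} and Scheff\'e's lemma.

\begin{corollary}\label{cor:filter}
Assume \eqref{eq:euler}, and let $(\rho_p^\infty,\eta_p^\infty)$ satisfy
\textup{(A1)} with $m\geq1$. Suppose that
$\widehat\eta_{p-1}^l\to\eta_{p-1}^\infty$ weakly, which is automatic for $p=1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $(k_l)$ is bounded, then
$\liminf_l\dBL(\widehat\eta_p^l,\eta_p^\infty)>0$.
\item If $\dBL(\widehat\eta_p^l,\eta_p^\infty)\lesssim h_l^\alpha$ with
$\alpha>0$, then $k_l\gtrsim h_l^{-m\min\{\alpha,\kappa/2\}}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Skorokhod's representation and \eqref{eq:euler} give
$\|\widehat\rho_p^l-\rho_p^\infty\|_{\TV}\to0$. Apply Theorem~\ref{thm:main} with
$\mu'=\widehat\rho_p^l$. For each large $l$, either $k_l>c\eps_l^{-m/2}$ or
$\dBL(\widehat\eta_p^l,\eta_p^\infty)\geq ck_l^{-1/m}$. Both claims follow.
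\end{proof}

For the values $\alpha=\kappa=1$ used in \cite{zhao2026}, the mixture needs at
least order $h_l^{-m/2}$ components. When $m\geq3$, evaluating all the weights
in \eqref{eq:mixture} then costs more per particle than the $h_l^{-1}$ Euler steps.
Exact terminal couplings do not remove the bias, because the multilevel sum then
telescopes to the finest of the laws $\widehat\eta_p^l$. The complexity theorem of
\cite{zhao2026} is not contradicted, as it assumes that the particles entering the
terminal step have the exact level-$l$ filtering laws. Our bound concerns the worst
bounded Lipschitz observable, and a particular observable may have a smaller bias.

\begin{remark}[Non-adjacent pairs]
The real-data experiment of \cite{zhao2026} transports a fixed coarse filter
$\eta_p^{l_0}$ to $\eta_p^L$ at regularization $\eps_L$. Suppose that
$(\eta_p^{l_0},\eta_p^\infty)$ satisfies \textup{(A1)} with $m\geq1$, and that
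$\eta_p^L\to\eta_p^\infty$ in total variation. By \eqref{eq:main} and Pinsker's
inequality, for large $L$ the symmetrized KL learning error of this coupling is at
least $4c^2$ unless it has more than $c\eps_L^{-m/2}$ components.
\end{remark}

\section{Conclusion}

We have shown that a light Schr\"odinger bridge reproduces its target to a small
fixed tolerance with order $\eps^{-m/2}$ Gaussian components, and not with fewer.
The exponent is the contact rank \eqref{eq:rank}, which depends on the Brenier
potential and on the permitted covariances. For filtering, this suggests keeping the
regularization of the Bayes updates bounded away from zero. The exact EOT kernel has
the right marginal for every $\eps$, so a vanishing regularization is not needed for
consistency.

Some questions are not settled here. Our constants depend on the pair of marginals,
so the results do not cover terminal couplings between adjacent levels, whose
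marginals merge as $\eps_l\to0$. For $0<m<d$, the two bounds on the training loss
have different orders, although the threshold for the output law is sharp. For
$d\geq2$, the constants in Corollary~\ref{cor:stairs} need not agree. Finally, the
upper bounds concern approximation only and leave aside the statistical and
optimization errors of fitting.

\appendix
\section{Deferred proofs}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:limit}}

\begin{proof}
Let $A_n$ be the set of $x'$ with $K_n(x',\{|y|\leq R\})\geq\frac12$. By
\eqref{eq:kernel},
\begin{equation}\label{eq:tilt}
 K_n(x',\dd y)=e^{\{\langle x'-x,y\rangle-u_n(x')+u_n(x)\}/\eps_n}K_n(x,\dd y).
\end{equation}
Integrating over $\{|y|\leq R\}$ gives
\[
 u_n(x')\leq u_n(x)+R|x'-x|+\eps_n\log2,\qquad x'\in A_n,\ x\in\R^d .
\]
Let $U\subset\Omega$ be compact. Choose finitely many small balls in $\Omega$ such
that any selection of one point from each has a convex hull containing $U$. We have
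$\mu(A_n^c)\leq2\nu_n(|y|>R)$, and $(\nu_n)$ is tight. For large $R$, the set $A_n$
therefore meets each ball for every $n$. Convexity then gives
$\max_Uu_n\leq\min_Uu_n+C$. With our normalization, $(u_n)$ is locally bounded.

Let $\chi\geq\mathbf 1_U$ be smooth with compact support in $\Omega$. Since $u_n$
is convex,
\[
 \int_U\tr\nabla^2u_n\,\dd\mu\leq C\int\chi\,\tr\nabla^2u_n\,\dd x
 =C\int u_n\tr\nabla^2\chi\,\dd x\leq C .
\]
By \eqref{eq:moments}, the conditional mean of $|Y-\nabla u_n(X)|^2$ given $X$ is
$\eps_n\tr\nabla^2u_n(X)$. That of $|\nabla q_J(X)-\nabla u_n(X)|^2$ is no larger,
because $\nabla q_J(X)=\mathbb E[Y\mid X,J]$. Markov's inequality proves
\eqref{eq:cheb}. In particular, $Y-\nabla u_n(X)\to0$ in probability.

Every subsequence of $(u_n)$ has a further subsequence converging locally uniformly
to a convex function $u$, with $\nabla u_n\to\nabla u$ almost everywhere. Along it,
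$Y-\nabla u(X)\to0$ in probability, so $(\nabla u)_\#\mu=\nu$. For absolutely
continuous $\mu$, a gradient of a convex function pushing $\mu$ to $\nu$ is unique
$\mu$-almost everywhere \cite{mccann1995}. Hence $u=\Phi$, and the whole sequence
converges. Finally, when differentiable convex functions converge to a
differentiable limit, their gradients converge locally uniformly
\cite[Theorem~25.7]{rockafellar1970}.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
We run Algorithm~\ref{alg:tangent} with fixed $\theta$ and $r$. Each net point
contributes at most $\{1+2\bar z/(\sigma\sqrt{\eps_n})\}^j$ components. Since
$k_n\eps_n^{j/2}\to\infty$, we can let $\sigma=\sigma_n\to0$, with
$\sigma_n\geq\sqrt{\eps_n}$, so slowly that the potential lies in $\cV_{k_n}$ for
large $n$. The number of components actually used is at most polynomial in
$1/\eps_n$.

\emph{Step 1: localization.} Let $W_a=\max_{|z|\leq\bar z}q_{a,z}$, the maximum
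being over the whole ball in $\R^j$. Write $h=x-x_a$ and
$\ell_a(x)=\Phi(x_a)+\langle T(x_a),h\rangle$. We claim that
\begin{equation}\label{eq:sandwich}
 \Phi(x)-\tfrac12\hi|h|^2\leq W_a(x)\leq\Phi(x)-\tfrac18\theta\lo|h|^2,
 \qquad x\in Q .
\end{equation}
The first inequality holds because $W_a\geq\ell_a$. If $|h|\leq r_0$, then
\eqref{eq:Ma} and the choice of $r_0$ give
\[
 W_a-\ell_a\leq\tfrac12M_a[h],\qquad
 \Phi-\ell_a\geq\tfrac12M_a[h]+\tfrac18\theta\lo|h|^2 .
\]
If $|h|\geq r_0$, then the choice of $\bar z$ gives
\[
 W_a-\ell_a\leq\tfrac12S_a[h]+\bar z\,\hi^{1/2}|h|
 \leq\tfrac12S_a[h]+\tfrac18\theta\lo|h|^2 ,
\]
while $S\in\cA(x_a)$ and strong convexity on $Q$ give
\[
 \Phi-\ell_a\geq\tfrac12(1-\theta)S[h]+\tfrac12\theta\lo|h|^2
 =\tfrac12S_a[h]+\tfrac14\theta\lo|h|^2 .
\]
This proves \eqref{eq:sandwich}. Consequently, if $x\in Q'$ and $a$ maximizes
$W_a(x)$, then $|x-x_a|\leq C_0r$ with $C_0=\{4\hi/(\theta\lo)\}^{1/2}$.

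Take $r$ so small that $2C_0r\hi^{1/2}\leq\bar z$. Then $W_a$ equals the polynomial
$\ell_a+\frac12M_a[h]$ for $|h|\leq2C_0r$. If $a\neq b$ are both maximizers at a
point of $Q'$, then $|x_b-x_a|\leq2C_0r$, and their polynomials differ because
$W_a(x_b)<\Phi(x_b)=W_b(x_b)$. Ties thus occur on a null set. Let $Q_a$ be the set
of $x\in Q'$ at which $a$ is the unique maximizer, and put
\[
 T_a(x)=T(x_a)+M_a(x-x_a).
\]
For $x\in Q_a$, the vector $T_a(x)$ is a subgradient of the strictly convex function
$\max_bW_b$. The sets $T_a(Q_a)$ are therefore disjoint.

\emph{Step 2: the limit of the output.} Fix $x\in Q_a$ and let
$\xi=L_a^\top(x-x_a)$, so that $|\xi|\leq\bar z/2$. Then
\[
 q_{a,z}(x)=W_a(x)-\tfrac12|z-\xi|^2,\qquad
 \nabla q_{a,z}(x)=T_a(x)+L_a(z-\xi).
\]
The lattice point nearest to $\xi$ has $q_{a,z}(x)\geq W_a(x)-C\eps_n$. Hence the
total weight of the components with $b\neq a$ tends to zero. Among the components
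with index $a$, convergence of Riemann sums shows that $(z-\xi)/\sqrt{\eps_n}$ tends
in law to $\cN(0,I_j)$. Convolution with the nondegenerate law $\cN(0,S_a)$ turns
weak convergence into convergence in total variation, by Scheff\'e's lemma. Thus
\[
 \|K_n(x,\cdot)-\cN(T_a(x),\eps_nM_a)\|_{\TV}\to0 .
\]
By dominated convergence and the $L^1$ convergence of mollifications,
\[
 (\mu|_{Q'})K_n\to\widetilde\nu:=\sum_a(T_a)_\#(\mu|_{Q_a})\qquad\text{in }L^1 .
\]

\emph{Step 3: comparison with the target.} As $r\to0$, we have $x_a-x\to0$ and
$T_a(x)-T(x)\to0$ uniformly over $a$ and $x\in Q_a$. This gives
$\limsup_n\dBL(\nu_n,\nu)\leq2\theta+o_r(1)$. By disjointness, \eqref{eq:Ma}, the
identity $\nu(T)\det H=\mu$, and uniform continuity,
\[
\begin{aligned}
 \int\min\{\widetilde\nu,\nu\}\,\dd y
 &=\sum_a\int_{Q_a}\min\{\mu(x),\,\nu(T_a(x))\det M_a\}\,\dd x\\
 &\geq(1-\theta)^d\int_{Q'}(1-\gamma_j)^{d-j}\,\dd\mu-o_r(1).
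\end{aligned}
\]
Since $\nu_n\geq(\mu|_{Q'})K_n$, it follows that
$\limsup_n\|\nu_n-\nu\|_{\TV}\leq\tau_j^++(d+1)\theta+o_r(1)$. Let $r\to0$, then
$\theta\to0$, and take a diagonal sequence.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:kl}}

Let $\Psi$ be the convex conjugate of $\Phi$, so that
$\nabla^2\Psi(T(x))=H(x)^{-1}$. The function
$\cD(x,y)=\Phi(x)+\Psi(y)-\langle x,y\rangle$ satisfies
\begin{equation}\label{eq:D}
 \frac{|y-T(x)|^2}{2\hi}\leq\cD(x,y)\leq\frac{|y-T(x)|^2}{2\lo}.
\end{equation}
Define
\[
 R_\eps(\dd x,\dd y)=\mu(\dd x)\,
 \frac{e^{-\cD(x,y)/\eps}\,\dd y}{\det\{2\pi\eps H(x)\}^{1/2}},\qquad
 \cF(\pi)=\int\log\frac{\dd\pi}{\dd R_\eps}\,\dd\pi .
\]
Under (A2) both marginals have second moments and $\nu$ has finite entropy. On
couplings of $\mu$ and $\nu$, the functional $\eps\cF$ thus differs from the EOT
objective by a constant, and $\pi^\eps$ minimizes $\cF$. The following estimate is
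one half of the known expansion of the entropic cost
\cite{conforti2021,pal2024,malamut2025,cardoso2026}. We include a proof under our
hypotheses, using the block approximation of \cite{carlier2017}.

\begin{lemma}\label{lem:cost}
Under \textup{(A1)} and \textup{(A2)}, $\limsup_{\eps\to0}\cF(\pi^\eps)\leq0$, and
$\int\cD\,\dd\pi^\eps\leq C\eps$ for small $\eps$.
\end{lemma}

\begin{proof}
Use the coordinate $y'=T(x)$, and let
\[
 P(y',y)=\nu(y')\,\cN(y;y',\eps H(x)),\qquad
 \bar P(y',y)=\min\{P(y',y),P(y,y')\}.
\]
Both marginals of $\bar P$ equal $\nu-\varrho$ for some $0\leq\varrho\leq\nu$. At
$y=y'+\sqrt\eps\,\zeta$, with $y'$ and $\zeta$ fixed, $P(y,y')/P(y',y)\to1$. Hence
$s=\int\varrho\to0$. Partition $\R^d$ into cubes of side $\sqrt\eps$, and let
$\bar\varrho$ be the average of $\varrho$ on each cube. Set
$P'(y',y)=\varrho(y')\varrho(y)/\{\eps^{d/2}\bar\varrho(y)\}$ if $y$ and $y'$ share
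a cube on which $\bar\varrho>0$, and $P'=0$ otherwise. Then $\bar P+P'$ has both
marginals equal to $\nu$. The log-sum inequality gives
\[
 \cF(\pi^\eps)\leq\int\bar P\log\frac{P}{R_\eps}+\int P'\log\frac{P'}{R_\eps}
 -s\log s-(1-s)\log(1-s).
\]
The function $\log(P/R_\eps)=\cD/\eps-\frac12H(x)^{-1}[\zeta]$ tends to zero
pointwise in $(y',\zeta)$ and is bounded in modulus by $C|\zeta|^2$. The first
integral therefore tends to zero. Where $P'>0$, we have
$P'/R_\eps\leq C/\bar\varrho(y)$, because $\cD\leq C\eps$ and $\varrho\leq\nu\leq C$.
The second integral is thus at most $\int\bar\varrho\log(C/\bar\varrho)$. If $s>0$,
the probability density $\bar\varrho/s$ has second moment at most $C/s$, and hence
entropy at most $\frac d2\log(C/s)$. So the second integral is at most
$Cs\{1+\log(1/s)\}\to0$. This proves the first claim. The second follows from
Jensen's inequality and \eqref{eq:D}:
\[
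 \cF(\pi^\eps)-\frac1{2\eps}\int\cD\,\dd\pi^\eps
 \geq-\log\int e^{\cD/(2\eps)}\,\dd R_\eps\geq-C .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}\textup{(i)}]
Write $v=ge^{-\Psi/\eps}$, with $g$ bounded and $\log g\in L^1(\nu)$. Then
\begin{equation}\label{eq:loss}
 \KL(\pi^\eps\Vert\mu\otimes K_v^\eps)
 =\cF(\pi^\eps)+\int\log Z_g\,\dd\mu-\int\log g\,\dd\nu,
\end{equation}
where
\[
 Z_g(x)=\det\{2\pi\eps H(x)\}^{-1/2}\int g(y)e^{-\cD(x,y)/\eps}\,\dd y
 \leq C\|g\|_\infty .
\]
For $a\in\R^d$ put
\[
 \Delta_a(y)=\Psi(a)+\langle\nabla\Psi(a),y-a\rangle+|y-a|^2/\lo-\Psi(y).
\]
Then $|y-a|^2/(2\lo)\leq\Delta_a(y)\leq|y-a|^2/\lo$, and
$e^{-(\Delta_a+\Psi)/\eps}$ is a multiple of a Gaussian density with scalar
covariance. If $g$ is a positive combination of at most $k$ functions
$e^{-\Delta_a/\eps}$, then $v\in\cV_k$.

Since $\nu$ has a moment of order greater than two, there are sets $\Lambda_k$ of at
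most $k$ points with $\int\dist(y,\Lambda_k)^2\nu(\dd y)\leq Ck^{-2/d}$
\cite[Section~6]{graf2000}. Let $\Lambda$ be a maximal $\sqrt\eps$-separated subset
of $\Lambda_k$, and take $g=\sum_{a\in\Lambda}e^{-\Delta_a/\eps}$. Separation and
maximality give
\begin{equation}\label{eq:g}
 g\leq C,\qquad-\log g(y)\leq C\{1+\dist(y,\Lambda_k)^2/\eps\}.
\end{equation}
With \eqref{eq:loss} and Lemma~\ref{lem:cost}, this proves the first bound.

Now let $k=k_n$ and $\eps=\eps_n$, with $k\eps^{d/2}\to\infty$. Form $\Lambda$ from
$\Lambda_{\lfloor k/2\rfloor}$, fix $R\geq1$, and take
\[
 g=\sum_{a\in\Lambda,\ |a|>R}e^{-\Delta_a/\eps}
 +\sum_{a\in\sigma\sqrt\eps\Z^d,\ |a|\leq R}
 \sigma^d\det\Bigl\{\frac{2I/\lo-\nabla^2\Psi(a)}{2\pi}\Bigr\}^{1/2}
 e^{-\Delta_a/\eps}.
\]
Let $\sigma=\sigma_n\to0$ so slowly that there are at most $k$ terms for large $n$.
Each omitted point of $\Lambda$ is within $\sqrt\eps$ of at least $c\sigma^{-d}$ of
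the lattice points used. Hence \eqref{eq:g} still holds for large $n$, with
$\Lambda_{\lfloor k/2\rfloor}$ in place of $\Lambda_k$ and with $C$ independent of
$R$. Locally uniformly on $\{|y|<R\}$, the first sum tends to zero. The second tends
to one: with $a=y+\sqrt\eps\,\zeta$ we have
$\Delta_a(y)/\eps\to\frac12\{2I/\lo-\nabla^2\Psi(y)\}[\zeta]$, so it is
asymptotically a Riemann sum for a Gaussian density, with a uniform Gaussian
majorant. It follows that $Z_g(x)\to1$ when $|T(x)|<R$. Since $k^{-2/d}/\eps\to0$,
\eqref{eq:loss}, \eqref{eq:g} and Fatou's lemma give
$\limsup_n\cE(k_n,\eps_n)\leq C\nu(|y|\geq R)$. Finally let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}\textup{(ii)}]
If the claim fails, there are $v_n\in\cV_{k_n}$ with $k_n\eps_n^{m/2}\leq1/n$ and
\[
 \KL(\pi^{\eps_n}\Vert\mu\otimes K_n)\leq\frac{k_n^{-2/m}}{n\eps_n}
 =o(t_n^2/\eps_n),
\]
where $t_n$ is given by \eqref{eq:tn}. Let $\pi_x$ be the conditional law of
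$\pi^{\eps_n}$ given $x$, and let $O_x$ be the ball of radius $t_n$ around $T(x)$. By
Lemma~\ref{lem:cost} and \eqref{eq:D},
$\int\pi_x(O_x^c)\,\dd\mu\leq C\eps_n/t_n^2\to0$. Data processing gives
\[
 \KL(\pi_x\Vert K_n(x,\cdot))\geq-\pi_x(O_x)\log K_n(x,O_x)-\log2 .
\]
By the chain rule and Markov's inequality, there are $\delta_n\to0$ and sets $A_n$
with $\mu(A_n)\to1$ such that
\begin{equation}\label{eq:ld}
 K_n(x,O_x)\geq e^{-\delta_nt_n^2/\eps_n},\qquad x\in A_n .
\end{equation}
Integrating \eqref{eq:tilt} over $O_x$, we obtain
\[
 u_n(x')\geq u_n(x)+\langle T(x),x'-x\rangle-t_n|x'-x|-\delta_nt_n^2,
 \qquad x\in A_n,\ x'\in\R^d .
\]
The sets $A_n$ eventually meet every ball. The convex-hull argument in the proof of
Lemma~\ref{lem:limit} therefore shows that $(u_n)$ is locally bounded. The last
display shows that every limit point has $T(x)$ as a subgradient at every $x$. Hence
$u_n\to\Phi$ locally uniformly.

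Take $U$, $B$ and $\cS$ as in \eqref{eq:local}, with $j=m-1$. Apply
Lemma~\ref{lem:slice} with $\Gamma=U$ and $F=T$. Outside a subset of $U$ of
$\mu$-measure at most $Ck_nt_n^m\to0$, every component with $S_i\in\cS$ satisfies
$|\nabla q_i(x)-T(x)|>2t_n$. For such $x\in U$, the Gaussian tail bound, the
boundedness of $\cS$ and Lemma~\ref{lem:active} give
\[
 K_n(x,O_x)\leq e^{-ct_n^2/\eps_n}+k_ne^{-\omega/\eps_n}\leq2e^{-ct_n^2/\eps_n}
\]
for large $n$. Since $\mu(U)>0$ and $t_n^2/\eps_n\to\infty$, this contradicts
\eqref{eq:ld}.
\end{proof}

\end{document}
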